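# The dimensionality reduction principle without concavity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f^*$ be the additive function of $J$ predictors with the largest expected log-likelihood in a possibly misspecified exponential response model. Stone showed that $f^*$ can be estimated at the univariate rate when the log-likelihood is concave in the additive predictor $\eta$. Here the principle is examined for arbitrary links. Since $f^*$ need no longer be unique, an estimate may be a list of polynomial length. For $J\ge2$, the principle holds in $L^2$ if and only if the log-likelihood is concave in $\eta$ or in $e^{\lambda\eta}$ for some real $\lambda$. The rate is then attained in polynomial time. With two predictors, the principle holds in $L^1$, in polynomial time, for every link. With three or more, it fails in $L^1$ for every remaining regular link, and approaching the best expected log-likelihood at any polynomial rate is NP-hard.

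*Key words and phrases.* Generalized additive model, misspecification, link function, nonconcave likelihood, rate of convergence, computational complexity.

## 1. Introduction

Let $Y$ be a response and $X=(X_1,\dots,X_J)$ a vector of predictors. An exponential family and a link function define a working likelihood. Whether or not that model is correct, one can ask for the additive function $f^*$ with the largest expected log-likelihood. Stone (1986) proved that if the components of $f^*$ have smoothness $p$, then $f^*$ can be estimated at the rate $n^{-r}$, $r=p/(2p+1)$, for every $J$. This is an instance of his dimensionality reduction principle.

The proof rests on concavity of the log-likelihood. That assumption excludes the normal and inverse Gaussian families with log link, binary regression with a $t$ link or misclassified responses, and least squares with a logistic mean. For a single predictor it is irrelevant, because $f^*$ is then the true response function. The purpose of this paper is to find out what becomes of the principle when it is dropped.

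The answer depends on one property of the model, called Property P below, which is weaker than concavity. It also depends on whether there are two predictors or more.

| | P holds, any $J$ | P fails, $J=2$ | P fails, $J\ge3$, regular link |
|---|---|---|---|
| Rate $n^{-r}$ in $L^2$ | yes | no | no |
| Rate $n^{-r}$ in $L^1$ | yes | yes | no |
| Polynomial rate for the expected log-likelihood, in polynomial time | yes | yes | NP-hard |

Without concavity there may be several best approximations (Example 3). The first two rows therefore refer to lists of polynomially many functions, one of which must be close to $f^*$. This allows $O(\log n)$ bits of ambiguity, about as much as a finite-dimensional parameter carries. It does not improve the optimal univariate rate. When P holds and $f^*$ is unique and nondegenerate, a single estimate suffices.

## 2. Statement of results

As in Stone (1986), write the exponential family as $e^{b_1(\eta)y+b_2(\eta)}\nu(dy)$, $\eta\in\mathbb R$, with mean $b_3=-b_2'/b_1'$. Assume that $b_1$ is infinitely differentiable and that $b_1'>0$ and $b_3'>0$. Put $\ell(y,\eta)=b_1(\eta)y+b_2(\eta)$, and let primes denote derivatives in $\eta$. Then

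$$\ell'(\mu,\eta)=(\mu-b_3(\eta))b_1'(\eta),\qquad \ell''=\beta\ell'-I,\tag{1}$$

where $\beta=b_1''/b_1'$ and $I=b_1'b_3'>0$.

**PROPERTY P.** There is a real $\lambda$ such that

$$\ell''(\mu,\eta)<\lambda\,\ell'(\mu,\eta)\quad\text{for all }\eta\in\mathbb R\text{ and }\mu\in b_3(\mathbb R).\tag{2}$$

For $\lambda=0$ this is Stone's inequality (2). For $\lambda\neq0$ it says that $\ell(\mu,\cdot)$ is strictly concave as a function of $e^{\lambda\eta}$.

Call the link *regular* if $b_1$ is real analytic and the ratios $b_1^{(k)}/b_1'$ and $b_3^{(k)}/b_3'$ are bounded on $\mathbb R$ for $k\le4$.

**EXAMPLE 1 (Log link).** With a log link and a power variance function, $\beta$ is constant, so P holds with $\lambda=\beta$. The normal and inverse Gaussian families are included, although their log-likelihoods are not concave.

**EXAMPLE 2 (Symmetric links).** Consider the Bernoulli family with a $t$ link, the Bernoulli family with a logistic link and symmetric misclassification, and the normal family with a logistic mean. All three links are regular. By symmetry, (2) for $\lambda$ would imply (2) for $-\lambda$, and hence for $0$. But $\ell(\mu,\eta)=o(|\eta|)$, which excludes concavity. Thus P fails.

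Fix $p>1/2$, and set $d=\lceil p\rceil-1$ and $r=p/(2p+1)$. Given $B\ge1$, let $\mathscr H$ consist of the functions on $[0,1]$ whose derivatives of orders $0,\dots,d$ are bounded by $B$, the last being Hölder with exponent $p-d$ and constant $B$. Let $\mathscr A$ consist of the measurable functions $a(x)=\sum_j a_j(x_j)$ with $|a_j|\le2B$. Set $\Lambda(a)=E\,\ell(Y,a(X))$. Norms refer to Lebesgue measure.

**CONDITION 1.** $X$ has a density $g$ on $[0,1]^J$ with $1/M\le g\le M$.

**CONDITION 2.** $\mu(x)=E(Y\mid X=x)$ lies in $b_3([-M,M])$, and $E(e^{|Y|/M}\mid X)\le M$.

**CONDITION 3.** $f^*=\sum_j f_j^*$ maximizes $\Lambda$ over $\mathscr A$, and each $f_j^*$ lies in $\mathscr H$.

Neither $g$ nor $\mu$ is assumed smooth. A smooth maximizer over all additive functions satisfies Condition 3 for large $B$. Let $\mathscr D(B,M)$ be the class of pairs, consisting of a distribution and a function $f^*$, that satisfy Conditions 1–3.

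A *list estimate* is a finite subset of $\mathscr A$ determined by a random sample of size $n$. *Polynomial time* means computation by randomized circuits of size polynomial in $n$, from data rounded to $O(\log n)$ digits. The functions returned must be computable in the same sense.

**THEOREM 1.** *Suppose that P holds. For all $J$, $B$ and $M$, there is a polynomial-time list estimate that has a member $a$ with*

$$\sum_j\|a_j-f_j^*\|_2^2=O_{\rm pr}(n^{-2r}),\qquad \Lambda(f^*)-\Lambda(a)=O_{\rm pr}(n^{-2r}).$$

*There is also a single polynomial-time estimate $\hat f\in\mathscr A$ with $\Lambda(f^*)-\Lambda(\hat f)=O_{\rm pr}((\log n/n)^{1/2})$. These bounds are uniform over $\mathscr D(B,M)$.*

**COROLLARY.** *Suppose in addition that $f^*$ is the only maximizer, and that the second derivative of $\Lambda$ at $f^*$ is negative in every nonzero additive direction in $L^2$. Then a single estimate attains $\|\hat f-f^*\|_2=O_{\rm pr}(n^{-r})$.*

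**THEOREM 2.** *If $J=2$, the conclusions of Theorem 1 hold for every link, with $\|\cdot\|_1$ in place of $\|\cdot\|_2$.*

Say that a list estimate *misses by $\delta$* if, for some element of $\mathscr D(B,M)$, with probability at least $1/2$ all its members are farther than $\delta$ from $f^*$.

**THEOREM 3.** *Suppose that P fails and $J\ge2$. There are $B$ and $M$ such that, for large $n$, every list estimate of polynomial length misses in $L^2$ by*

$$n^{-(2p+1)/(4p+6)}/\log n .$$

Since $p>1/2$, this exponent is smaller than $r$.

**THEOREM 4.** *Suppose that P fails, the link is regular and $J\ge3$. There are $B$, $M$ and $c>0$ with the following properties.*

(a) *For large $n$, every list estimate with at most $\exp(cn^{1/(6p+1)})$ members misses in $L^1$ by $cn^{-p/(6p+1)}$.*

(b) *Unless ${\rm NP}\subset{\rm P/poly}$, there is no $\gamma>0$ and polynomial-time estimate $\hat f\in\mathscr A$ such that $\Lambda(f^*)-\Lambda(\hat f)=O_{\rm pr}(n^{-\gamma})$ uniformly over $\mathscr D(B,M)$.*

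The obstacle in (b) is purely computational. Since $\mathscr H$ has sup-norm entropy $O(\epsilon^{-1/p})$, maximum likelihood with components in $\mathscr H$ attains $\gamma=1/2$ for every link.

**EXAMPLE 3 (Nonuniqueness).** Take the normal family with log link, $J=3$ and uniform $X$. Let $u$ be smooth and positive with $\|u\|_2=1$. Put $v(t)=u(1-t)$ and $\mu=u^{\otimes3}+v^{\otimes3}$. Then $e^{f^*}$ is a best rank-one approximation to $\mu$, and its factors are nonnegative combinations of $u$ and $v$. If it were unique, symmetry would make each factor proportional to $u+v$. After normalization, that tensor has inner product $2((1+\langle u,v\rangle)/2)^{3/2}$ with $\mu$. For small $\langle u,v\rangle$ this is less than 1, whereas $\langle u^{\otimes3},\mu\rangle>1$.

Concavity is retained in the extensions by Stone (1994) and Huang (2001), and in the smooth backfitting theory of Yu, Park and Mammen (2008). Horowitz and Mammen (2004, 2007) allow general links but assume that the additive model is correct. Baraud and Birgé (2014) bound the distance to the true function rather than to its best approximation. The recent minimax results of Ferrere, Gamboa and Loubes (2026) concern additive regression without a link.

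Related finite problems are known to be hard. Examples are fitting one sigmoidal unit [Šíma (2002)], weighted rank-one approximation [Gillis and Glineur (2011)] and team decision problems [Papadimitriou and Tsitsiklis (1986)]. The approximation schemes for dense problems of Arora, Karger and Karpinski (1999) and Frieze and Kannan (1999) take time exponential in the reciprocal of the accuracy, so they do not yield polynomial rates.

Several ideas in the proofs have precedents. The stability argument in Lemma 1 resembles the Coulomb gap argument of Efros and Shklovskii (1975). Lemma 3 uses low-rank approximation in the spirit of Frieze and Kannan, repeated at every scale as in the covering argument of Mallet-Paret (1976). The ratio used in Lemma 5 is familiar from the study of modes of mixtures [Ray and Lindsay (2005)]. Lists are used to handle nonidentifiability by Balcan, Blum and Vempala (2008).

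The exponents in Theorems 3 and 4(a) are not claimed to be sharp, and Theorem 4 leaves irregular links open. The degree of the polynomial in Theorems 1 and 2 depends on the model and on $J$, $p$, $B$ and $M$, and may be large.

## 3. Proof of Theorems 1 and 2

In this section $c$ and $C$ denote positive constants depending only on the model and on $J$, $p$, $B$ and $M$.

For a function $u$ of $x_j$ with $|u|\le1$, set $R_j(u)=\Lambda(f^*)-\Lambda(f^*+u)$. Maximality of $f^*$ gives

$$\int\ell'(\mu,f^*)\,g\,dx_{-j}=0\quad\text{for almost all }x_j,\tag{3}$$

and hence $0\le R_j(u)\le C\|u\|_2^2$. The functional $R_j$ is additive over functions with disjoint supports. For uniformly bounded $a$, $u$ and $v$, Taylor's theorem gives

$$\Lambda(a+u+v)-\Lambda(a+u)-\Lambda(a+v)+\Lambda(a)=\int uv\,[\ell''(\mu,a)+O(\|u\|_\infty+\|v\|_\infty)]\,g.\tag{4}$$

**LEMMA 1.** *There is a $\rho_0>0$ such that, for $\|u\|_\infty\le\rho_0$,*

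$$R_j(u)\ge c\|u\|_2^2\ \text{ if P holds},\qquad R_j(u)\ge c\|u\|_1^2\ \text{ if }J=2.$$

**PROOF.** If P holds, then by (3) and compactness

$$\int\ell''g\,dx_{-j}=\int(\ell''-\lambda\ell')g\,dx_{-j}\le-c.$$

Taylor's theorem gives the first claim.

Let $J=2$ and, by symmetry, $j=1$. For almost every $x_1$ there is a function $\phi$ of $x_2$, with $0\le\phi\le C$, such that

$$\int\ell''(\mu,f^*)\,\phi\,g\,dx_2\le-c.\tag{5}$$

To see this, choose $\beta_0>0$ so small that, on the relevant compact set, $|\beta|\le2\beta_0$ implies $\ell''\le-I/2$. There are two cases.

Suppose that $|\beta(f^*(x_1,x_2))|\le\beta_0$ for some $x_2$. By the Hölder condition, $|\beta|\le2\beta_0$ on an entire interval of a fixed fine grid. Take $\phi$ to be the indicator of that interval.

Otherwise, continuity shows that $\beta(f^*(x_1,\cdot))$ has constant sign. Take $\phi=1/|\beta(f^*(x_1,\cdot))|$. By (1) and (3), the integral in (5) equals $-\int I\phi g\,dx_2$.

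In the second case $\phi$ depends in a Lipschitz manner on the number $f_1^*(x_1)$, so it can be replaced by an element of a finite net. Thus, up to a null set, $[0,1]$ splits into at most $C$ measurable sets, on each of which (5) holds with a single $\phi$.

Let $u$ have constant sign and be supported on one of these sets. Put $z=-c'\int u$. If $\rho_0$ and $c'$ are small, (4) and (5) give

$$0\ge\Lambda(f^*+u+z\phi)-\Lambda(f^*)\ge-R_1(u)-Cz^2+\tfrac12cc'\|u\|_1^2.$$

Hence $R_1(u)\ge c\|u\|_1^2$. For general $u$, add these inequalities over the sets and the two signs, and apply the Schwarz inequality. ∎

Let $h=1/\lceil n^{1/(2p+1)}\rceil$. Divide the range of each predictor into intervals of length $h$, and call the resulting $J/h$ intervals *bins*. Identify a polynomial of degree at most $d$ on a bin with its coefficient vector $t\in\mathbb R^{d+1}$ in the rescaled Legendre basis. Then $|t|$ is comparable with both its maximum and its mean absolute value.

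An array $\theta=(\theta_k)$ indexed by the bins defines an additive function $a_\theta$. Put

$$\|\theta\|=h\sum_k|\theta_k|,\qquad F(\theta)=\frac1n\sum_i\ell(Y_i,a_\theta(X_i)).$$

Let $\rho$ be a small constant, to be fixed in Lemma 3. Consider boxes

$$\Theta=\prod_k\Theta_k,\qquad \Theta_k=\{t\in n^{-1}\mathbb Z^{d+1}:|t-\theta_k^c|\le\rho\},$$

whose centers $\theta^c$ come from a fixed finite sup-norm net of $\mathscr H^J$ made of step functions. For large $n$, one of these boxes contains an array $\theta^\circ$ whose components are uniformly within $Cn^{-r}$ of those of $f^*$. The procedure is run on every box, and only this one need be analyzed.

Let $hV_k(t)$ be the value of $R_j$ at the function equal to $t-f_j^*$ on bin $k$ and to zero elsewhere. Put $R(\theta)=h\sum_kV_k(\theta_k)$. Then $0\le V_k(\theta_k^\circ)\le Cn^{-2r}$, and Lemma 1 gives

$$R(\theta)\ge c\|\theta-\theta^\circ\|^2-Cn^{-2r},\qquad\theta\in\Theta.\tag{6}$$

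Set $\Gamma_k(t)=F(t,\theta^\circ_{-k})/h$.

**LEMMA 2.** *There is a random variable $\Delta\ge n^{-2r}$, with $E\Delta\le Cn^{-2r}$, such that for all $\theta\in\Theta$*

$$h\sum_k[\Gamma_k(\theta_k^\circ)-\Gamma_k(\theta_k)]\ge\tfrac14R(\theta)+c\|\theta-\theta^\circ\|^2-\Delta.\tag{7}$$

**PROOF.** The gradient of $\Gamma_k$, and each of its derivatives, is $(nh)^{-1}$ times a sum of independent terms. The $i$th term is bounded by $C(1+|Y_i|)$ and vanishes unless $X_i$ falls in bin $k$. The centered fourth moments are therefore at most $C(nh)^{-2}\le Cn^{-4r}$. By Sobolev's inequality, the same bound holds for the supremum of the centered gradient over a fixed ball.

Use (4) to replace $\theta^\circ$ by $f^*$ in the other components. This gives

$$\Gamma_k(\theta_k^\circ)-\Gamma_k(t)\ge V_k(t)-Cn^{-2r}-Z_k|t-\theta_k^\circ|,\qquad EZ_k^4\le Cn^{-4r}.$$

Put $s_k(z)=\max_{t\in\Theta_k}(z|t-\theta_k^\circ|-V_k(t)/2)_+$. By (6), $h\sum_ks_k(z)\le Cz^2$ for $z\ge n^{-r}$. Since $\Pr(Z_k>2^ln^{-r})\le C2^{-4l}$,

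$$E\,h\sum_ks_k(Z_k)\le C\sum_{l\ge0}2^{-4l}2^{2l}n^{-2r}\le Cn^{-2r}.$$

The left side of (7) is at least $R(\theta)/2-h\sum_ks_k(Z_k)-Cn^{-2r}$. Apply (6) once more. ∎

Let $\Omega_n$ be the event that, for every two bins of different predictors, the sum of $1+|Y_i|$ over the observations lying in both is at most $Cnh^2$. Since $p>1/2$, $nh^2$ grows like a power of $n$. Bernstein's inequality gives $\Pr(\Omega_n)\to1$.

For $k\ne l$, let $\kappa_{kl}$ be the matrix $h^{-2}\partial_k\partial_lF(\theta^c)$, and put $\kappa_{kk}=0$. These matrices can be computed from the data, and they vanish for bins of the same predictor. On $\Omega_n$ they are bounded by $C$, and $h^{-2}\partial_k\partial_lF$ stays within $C\rho$ of $\kappa_{kl}$ on the convex hull of $\Theta$.

**LEMMA 3.** *For suitable constants $\rho$ and $c_0$, there is a polynomial-time procedure with the following property. Given $\theta\in\Theta$ and $s\ge1/n$, it returns an array $\bar\theta\in\Theta$ and a bounded number of further arrays in $\Theta$, called children. On $\Omega_n$, if $\|\theta-\theta^\circ\|\le s$ and $\Delta\le c_0s^2$, then $R(\bar\theta)\le Cs^2$, and some child $\theta'$ satisfies $\|\theta'-\theta^\circ\|\le s/2$.*

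**PROOF.** Put

$$G_k(t)=F(t,\theta_{-k})/h,\qquad e_k=h\sum_l\kappa_{kl}(\theta_l-\theta_l^\circ).$$

The function $G_k$ is known, but $e_k$ is not. Under the hypotheses, $|e_k|\le C_1s$ and

$$\big|G_k(t)-G_k(t')-\Gamma_k(t)+\Gamma_k(t')-e_k\cdot(t-t')\big|\le C\rho s|t-t'|.\tag{8}$$

Let $\bar\theta_k$ maximize $G_k$ on $\Theta_k$. By (7) and (8),

$$\|\bar\theta-\theta^\circ\|\le Cs,\qquad R(\bar\theta)\le Cs^2,\qquad h\sum_k[G_k(\bar\theta_k)-G_k(\theta_k^\circ)]\le Cs^2.\tag{9}$$

Take $A\ge\max(C_1,1)$. The constants $C$ below do not depend on $A$ or $\rho$. Compute

$$m_k=\max\{|t-\bar\theta_k|:\ t\in\Theta_k,\ G_k(\bar\theta_k)-G_k(t)\le As|t-\bar\theta_k|\}.$$

Applying (7)–(9) to an array that attains these maxima gives $h\sum_km_k\le CAs$. If this inequality fails, the procedure returns no children.

Let $E=\{k:|\theta_k^\circ-\bar\theta_k|>m_k\}$. By the definition of $m_k$ and the last inequality in (9),

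$$h\sum_{k\in E}|\theta_k^\circ-\bar\theta_k|\le Cs/A.\tag{10}$$

Put $\pi_k=hm_k/s$, so that $\sum_k\pi_k\le CA$. By (10), there are vectors $\xi_l$ with $|\xi_l|\le1$ such that

$$e_k=h\sum_l\kappa_{kl}(\theta_l-\bar\theta_l)+s\sum_l\kappa_{kl}\xi_l\pi_l+O(s/A).\tag{11}$$

The first sum is known. The second is the image of $\xi$ under a known operator on $L^2(\pi)$ with Hilbert–Schmidt norm at most $CA$. Given $\epsilon>0$, keep the singular directions whose singular values exceed a small multiple of $\epsilon A^{-1/2}$, and put a grid on their span. This produces an $\epsilon$-net in $L^2(\pi)$ for the possible values of the second sum. Its size depends only on $A$ and $\epsilon$.

For each point of the net, form $\hat e$ from (11) without the remainder, and project each $\hat e_k$ onto the ball of radius $C_1s$. Define a child by letting $\theta_k'$ maximize $G_k(t)-\hat e_k\cdot t$. Since $A\ge C_1$, we have $|\theta_k'-\bar\theta_k|\le m_k$.

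For one point of the net,

$$|\hat e_k-e_k|\le Cs/A+s\min(d_k,C),\qquad\sum_k\pi_kd_k^2\le\epsilon^2.$$

For the corresponding child, (8) gives

$$\Gamma_k(\theta_k^\circ)-\Gamma_k(\theta_k')\le(|\hat e_k-e_k|+C\rho s)\,|\theta_k'-\theta_k^\circ|.$$

Also $|\theta_k'-\theta_k^\circ|\le2m_k+1_E(k)|\theta_k^\circ-\bar\theta_k|$. Hence (7) and (10) yield

$$c\|\theta'-\theta^\circ\|^2\le\Delta+C(\rho+A^{-1})s\|\theta'-\theta^\circ\|+C(\epsilon A^{1/2}+A^{-1})s^2.$$

Choose $A$ large, and then $\rho$, $\epsilon$ and $c_0$ small. ∎

**PROOF OF THEOREMS 1 AND 2.** Start from any point of $\Theta$ with $s=2J\rho$. Apply Lemma 3 recursively to all children, halving $s$ each time, while $s\ge1/n$. List all the functions $a_{\bar\theta}$. The tree has bounded branching and depth $O(\log n)$, so it has polynomial size. Every step tolerates numerical errors of order $n^{-C}$ for large $C$.

With probability tending to one, $\Omega_n$ occurs and $\Delta\le c_0s^2$ at the root. Follow successful children to the last level at which $\Delta\le c_0s^2$. There $R(\bar\theta)\le C\Delta$. For $a=a_{\bar\theta}$ we have $R(\bar\theta)=\sum_jR_j(a_j-f_j^*)$, so Lemma 1 gives the bounds on the components. By (4),

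$$\Lambda(f^*)-\Lambda(a)\le R(\bar\theta)+C\Big(\sum_j\|a_j-f_j^*\|_1\Big)^2\le C\Delta.$$

For the single estimate, build the list from half of the sample and maximize the log-likelihood of the other half over it. Bernstein's inequality and a union bound add $O_{\rm pr}((\log n/n)^{1/2})$, which dominates $n^{-2r}$. ∎

**PROOF OF THE COROLLARY.** Project the components of each member of the list onto the convex set $\mathscr H$ in $L^2$. This does not increase their distance from $f_j^*$.

By the proof of Lemma 1, $-\Lambda''(f^*)$ is the sum of a coercive form and a compact form, the latter coming from the bounded kernels between different components. Being positive definite, it is coercive. Taylor's theorem, uniqueness and the sup-norm compactness of $\mathscr H$ then give $\Lambda(f^*)-\Lambda(a)\ge c'\|a-f^*\|_2^2$ whenever the components of $a$ lie in $\mathscr H$. Here $c'>0$ depends on the distribution.

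The variance of $\ell(Y,a(X))-\ell(Y,f^*(X))$ is at most $C\|a-f^*\|_2^2$. By Bernstein's inequality, selection on the second half of the sample gives $\|\hat f-f^*\|_2^2=O_{\rm pr}(n^{-2r}+n^{-1}\log n)$. ∎

## 4. Proof of Theorem 3

An *increment at $\eta$* is a function

$$q(u)=w[\ell(\mu,\eta+u)-\ell(\mu,\eta)],\qquad w>0,\quad\mu\in b_3(\mathbb R).$$

It increases up to its *peak* $b_3^{-1}(\mu)-\eta$ and then decreases. The increments at $\eta$ form an open convex cone in a two-dimensional space with coordinates $(w,w\mu)$. That space has a basis

$$e_1(\eta,u)=u+O(u^3),\qquad e_2(\eta,u)=-u^2+O(u^3),$$

where $e_2$ is the increment with $\mu=b_3(\eta)$ and $w=2/I(\eta)$. On bounded sets, $e_2\le-cu^2$. Primes on increments denote derivatives in $u$.

Let $q(x,\cdot)$ be increments at $a_0(x)$, with coordinates in a fixed compact subset of the cone. They define a distribution as follows. Take $g$ proportional to $w$. Given $X=x$, let $Y$ be a mixture, with mean $\mu(x)$, of two fixed members of the exponential family. Choose these members so that the mixing weights are bounded away from 0 and 1.

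Conditions 1 and 2 then hold, and $\Lambda(a_0+u)-\Lambda(a_0)=D(u)/\int w$, where

$$D(u)=\int q(x,u(x))\,dx.$$

If the coordinates of two such families differ by $O(\epsilon)$ on a set of measure $\theta$ and agree elsewhere, the Kullback–Leibler divergence between the distributions is $O(\theta\epsilon^2)$.

**LEMMA 4.** *Let $(P_\sigma,f_\sigma^*)\in\mathscr D(B,M)$ for $\sigma\in\{-1,1\}^K$, with $K$ large. Suppose that all divergences between the $P_\sigma^n$ are at most $K/100$. Suppose also that $f_\sigma^*$ and $f_{\sigma'}^*$ are more than $2\delta$ apart whenever $\sigma$ and $\sigma'$ differ in at least $K/4$ places. Then every list estimate of length at most $e^{K/100}$ misses by $\delta$.*

**PROOF.** This is Fano's argument. Choose $\sigma$ uniformly from a code of at least $e^{K/8}$ words at mutual distance at least $K/4$. A list independent of $\sigma$ succeeds with probability at most $e^{K/100-K/8}$. By data processing, the actual success probability is at most $(K/100+\log2)/(K/8-K/100)<1/2$. ∎

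**LEMMA 5.** *Suppose that P fails. There are increments $q_*(\eta,\cdot)$, zero for $\eta$ outside a bounded set and with bounded peaks, such that $W(u)=\int q_*(\eta,u)\,d\eta$ is nonconstant, nondecreasing for $u\le0$, nonincreasing for $u\ge0$, and*

$$W'(0)=W''(0)=W'''(0)=0.$$

*The coordinates can be chosen smooth on $\mathbb R$. Alternatively, they can be chosen with $w$ bounded away from zero on an interval and zero elsewhere.*

**PROOF.** By (1), $\psi=\ell''/\ell'$ is strictly increasing in $\mu$ on each side of $b_3(\eta)$. It therefore attains neither its supremum on $\{\ell'>0\}$ nor its infimum on $\{\ell'<0\}$. If the former were at most the latter, any $\lambda$ between them would satisfy (2).

Hence there are points $(\mu_i,\eta_i)$, $i=1,2$, with $\ell'>0$ at the first, $\ell'<0$ at the second, and $\psi(\mu_1,\eta_1)>\psi(\mu_2,\eta_2)$. Put $m_i=b_3^{-1}(\mu_i)-\eta_i$, so that $m_2<0<m_1$.

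Let $\pi_i$ be probability densities on a fixed bounded interval, with nearly all their mass close to $\eta_i$. They may be chosen to meet either alternative in the statement. For $0<\tau\le1$, set

$$G_i(u)=\int\ell(b_3(\eta+\tau m_i),\eta+u)\,\pi_i(\eta)\,d\eta,\qquad N=G_1'G_2''-G_1''G_2'.$$

Then $G_i'$ has the sign of $\tau m_i-u$, and $G_i''(\tau m_i)<0$.

Consider $N$ on $[\tau m_2,\tau m_1]$. It is negative at both endpoints, and it is negative throughout when $\tau$ is small. When $\tau=1$, the inequality for $\psi$ gives $N(0)>0$. Thus for some $\tau$ its maximum is zero, and is attained at an interior point $u_0$.

The ratio $-G_1'/G_2'$ has derivative $N/(G_2')^2\le0$ inside the interval. Let $w_0>0$ be its value at $u_0$. Then $G_1+w_0G_2$ is nondecreasing to the left of $u_0$ and nonincreasing to the right. Its second derivative vanishes at $u_0$. Since $u_0$ is a maximum, so does its third. Translate $u_0$ to the origin. ∎

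**PROOF OF THEOREM 3.** Use the second alternative in Lemma 5. Parametrize the interval by a linear function $\eta(x_2)$, so that $W(u)=\int_0^1q_0(x_2,u)\,dx_2$ for increments $q_0$ at $\eta(x_2)$.

Let $K=\lceil\log^2n\rceil$, $h=c_1(nK^2)^{-1/(2p+3)}$, $\theta=Kh$ and $A=[0,\theta]$. Take a small nonzero smooth function $\phi$, compactly supported in $(0,1)$ and odd about $1/2$. Put

$$t(x_1)=h^p\sum_{i=1}^K\sigma_i\phi(x_1/h-i+1),\qquad f_\sigma^*=t(x_1)+\eta(x_2).$$

The components lie in $\mathscr H$ for a fixed $B$. With a large constant $Z$, define increments at $f_\sigma^*(x)$ by

$$q(x,u)=\begin{cases}q_0(x_2,t+u)-q_0(x_2,t)-W'(t)\,e_1(\eta+t,u)+Z\theta\,e_2(\eta+t,u),&x_1\in A,\\ e_2(\eta,u)-S(x_2)\,e_1(\eta,u),&x_1\notin A,\end{cases}$$

where $S(x_2)=(1-\theta)^{-1}\int_Aq'(x,0)\,dx_1=O(\theta)$. Changing $\sigma$ only rearranges $t$, so $S$ does not depend on $\sigma$. All one-dimensional marginals of $q'(x,0)$ vanish. The linear part of $q$ may therefore be subtracted when computing $D$ at an additive function.

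To see that $f_\sigma^*$ maximizes $\Lambda$, write a bounded additive perturbation as $\delta(x_1)+v(x_2,\dots,x_J)$ with $\int_{A^c}\delta=0$. The region $x_1\notin A$ contributes at most $-c\int_{A^c}\delta^2-c\|v\|_2^2$. On $A$, use

$$W(t+\delta)-W(t)-W'(t)\delta\le Ct^2\delta^2.$$

For $|\delta|\le|t|$ this follows from $W''(u)=O(u^2)$. For $|\delta|>|t|$ it follows from $W\le0$, $W(t)=O(t^4)$ and $W'(t)=O(t^3)$. Since $t^2=O(h^{2p})=o(\theta)$, the region $x_1\in A$ contributes at most

$$-cZ\theta\int_A\delta^2+C\Big(\theta\int_A\delta^2\Big)^{1/2}\|v\|_2+C\theta\|v\|_2^2.$$

For $Z$ large and then $n$ large, the total is negative unless the perturbation vanishes. Thus $f_\sigma^*$ is the unique maximizer.

For different $\sigma$, the coordinates agree off $A$ and differ by $O(\theta h^p)$ on $A$. The sample divergences are $O(n\theta^3h^{2p})$, which is at most $K/100$ if $c_1$ is small. The squared $L^2$ separation in Lemma 4 is of order

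$$Kh^{2p+1}\asymp K^{-1+4/(2p+3)}n^{-(2p+1)/(2p+3)}.$$

Since $e^{K/100}$ eventually exceeds every power of $n$, the theorem follows. ∎

## 5. Proof of Theorem 4

Assume that P fails and the link is regular. By (5), with two predictors a change in one component always interacts with the other at second order. The next lemma shows that a third predictor allows this interaction to cancel. Write $y=(x_2,\dots,x_J)$.

**LEMMA 6.** *There are a linear function $\eta(y)$ and increments $q_0(y,\cdot)$ at $\eta(y)$, smooth in $y$, with the following properties. Every one-dimensional marginal of $q_0''(y,0)$ vanishes. The function $W(u)=\int q_0(y,u)\,dy$ satisfies*

$$W(u)=-u^4+O(u^5)\ \text{ near }0,\qquad W(u)\le-c\min(u^4,1)\ \text{ on }\mathbb R.$$

**PROOF.** Start with the smooth family $q_*$ of Lemma 5, and call its integral $W_*$. Its coordinates can be perturbed by small smooth functions compactly supported in an interval on which $w>0$.

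The induced linear map to the first four derivatives of $W_*$ at 0 is onto $\mathbb R^4$. Otherwise $b_1'$ and $b_2'$ would satisfy a common nontrivial linear differential equation, with constant coefficients and order at most 3, on that interval. By analyticity they would satisfy it on $\mathbb R$, and so would $W_*'$. The initial conditions in Lemma 5 would force $W_*'\equiv0$, a contradiction.

There are thus perturbations whose integrals $U_i$ satisfy $U_i^{(j)}(0)=1(i=j)$ for $1\le i,j\le4$.

The proof of Lemma 5 also provides $(\bar\mu,\bar\eta)$ with $\ell''(\bar\mu,\bar\eta)>0$. Fix a compact interval $\mathcal I$ whose interior contains 0, the peak of this increment and the closure of the set of peaks of $q_*$. By analyticity, the maximum of $W_*$ is strict. After subtracting a small multiple of $U_4$, we may assume that $W_*\le-cu^4$ on $\mathcal I$.

Call $-q''(0)/2$ the *curvature* of an increment. Let $\epsilon$ be small and then $L$ large. On $[-L,L]^2$, put $\eta=\bar\eta+s+t$ and add three families of increments.

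(i) The first is $L^{-1}\chi(s/L)$ times the family $q_*$, perturbed so that its integral is $W_*+z_1U_1+z_3U_3$. Here $\chi$ is a smooth probability density supported in $(-1/2,1/2)$. The curvature of the perturbed $q_*$ integrates to zero in $\eta$. Hence the $s$-marginal of the curvature of this family is zero. Its $t$-marginal $m(t)$ is affine in $(z_1,z_3)$, with coefficients that are $O(L^{-2})$ and have integral zero.

(ii) The second has mean $\bar\mu$ and weight $(\epsilon/L)\pi(s+t)$. Here $\pi$ is a smooth nonnegative bump, positive at 0 and supported where $\ell''(\bar\mu,\bar\eta+\cdot)>0$. The marginals of the curvature are $-\omega(s)$ and $-\omega(t)$, where $c\epsilon/L\le\omega\le C\epsilon/L$.

(iii) The third is
$$e_2(\eta,u)\,\omega(s)\,[\omega(t)-m(t)]\Big/\int\omega .$$
Its weight is strictly positive when $L$ is large.

Both marginals of the total curvature vanish. In particular, the total integral $W$ has $W''(0)=0$.

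By regularity, $e_2(\eta,\cdot)$ is bounded in $C^4(\mathcal I)$ uniformly in $\eta\in\mathbb R$. Thus (ii) and (iii) contribute $O(\epsilon)$ to $W$ in that norm. Their contribution depends on $(z_1,z_3)$ affinely, with slope $O(1/L)$. The equations $W'(0)=W'''(0)=0$ therefore have a solution with $z_1,z_3=O(\epsilon)$.

For this solution $|W-W_*|\le C\epsilon u^4$ on $\mathcal I$, so $W\le-cu^4$ there. All peaks lie in $\mathcal I$, so $W$ continues to decrease away from $\mathcal I$. Map the square onto the range of $(x_2,x_3)$ and multiply by a positive constant. ∎

Fix $B$ exceeding the Hölder norms of the components of $\eta$ by 1. Let $\zeta(x_1)$ be the probability density proportional to $(x_1-1/2)_+^{d+2}$. Put $S(y)=q_0'(y,0)$, so that $\int S=0$. Abbreviating $e_i(\eta(y),u)$ to $e_i$, define

$$q=q_0+\zeta(x_1)(Ze_2-Se_1)+\varepsilon e_2+\varepsilon^{3/2}z(x_1)e_1+\varepsilon^{1/2}k(x_1,x_2)e_2,\tag{12}$$

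where $Z$ is a large constant.

Let $h=1/(2K)$ and $\phi_i(x_1)=\phi(x_1/h-i+1)$ for $1\le i\le K$. Here $\phi$ is smooth and compactly supported in $(0,1)$, with $0\le\phi\le1$ and $\int\phi\ge1-\tau^2$ for a small constant $\tau$. Two choices of the remaining terms will be used.

*Case* (a). Take $k=0$, $z=\sum_i\sigma_i\phi_i$ and $\varepsilon=c_1h^{2p}$, with $c_1$ small. Put $H=1$.

*Case* (b). Take $z=0$ and $\varepsilon=K^{-C_1}$, with $C_1$ large. Put $H=K$. Given a cubic graph on $K$ vertices, assign distinct functions $\chi=\sqrt2\cos(\pi\nu x_2)$, $K\le\nu\le4K$, to its vertices and edges. Set

$$k=(Z/h)^{1/2}\sum_i\phi_i(x_1)\Big(\sqrt3\,\chi_i+\sqrt\tau\sum_{e\ni i}\pm\chi_e\Big),$$

with opposite signs at the two ends of each edge.

In case (b), $|k|\le C(ZK)^{1/2}$. The integral of $k$ in $x_2$ is zero against constants, and is $O((Z/K)^{1/2})$ against functions of bounded $C^1$ norm. Put $T\delta=\int k\delta\,dx_1$ and $\bar\delta_i=h^{-1}\int\phi_i\delta$. If $\mathcal L$ is the Laplacian of the graph and $Q=3\,{\rm Id}+\tau\mathcal L$, then

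$$\|T\delta\|_2^2=Zh\,\bar\delta^{\top}Q\bar\delta\le4Z\|\delta\|_2^2.\tag{13}$$

In either case, for $Z$ large and then $K$ large, (12) defines a distribution satisfying Conditions 1 and 2, with $M$ independent of $K$. Below, $o(1)$ refers to $K\to\infty$. Additive perturbations of $\eta$ are written $u=\delta(x_1)+v(y)$, with components bounded by a fixed multiple of $B$.

**LEMMA 7.** *If $\int\zeta\delta=0$ and $D(u)\ge0$, then*

$$\|\delta\|_4\le C\varepsilon^{1/2},\qquad\|v\|_2\le C\varepsilon Z^{-1/2}.\tag{14}$$

*In case* (b), *if $\int\zeta\delta=0$,* (14) *holds and $\|\delta\|_\infty+\|v\|_\infty=o(1)$, then*

$$D(u)=-\int(\delta^4+\varepsilon\delta^2)-(1+o(1))Z\int\zeta\delta^2-Z\|v\|_2^2-2\varepsilon^{1/2}\langle T\delta,v\rangle+O(\varepsilon^2Z^{-1/2}).\tag{15}$$

*The constants do not depend on $Z$ or $\tau$.*

**PROOF.** Expand $q_0$ first in $v$ and then in $\delta$. By Lemma 6, the term in $\delta v$ integrates to zero, so

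$$\int q_0=\int W(\delta)+\int Sv+O(\|\delta\|_2^2\|v\|_2+\|v\|_2^2).$$

Since $\int\zeta u^2=\int\zeta\delta^2+\|v\|_2^2$,

$$\int\zeta(Ze_2-Se_1)\le-\int Sv-cZ\Big(\int\zeta\delta^2+\|v\|_2^2\Big).$$

When $\|u\|_\infty=o(1)$, this holds with equality and with $1+o(1)$ in place of $c$.

The third term of (12) is nonpositive. The fourth contributes $O(\varepsilon^{3/2}\|u\|_1)$. By the properties of $k$, the fifth contributes

$$-2\varepsilon^{1/2}\langle T\delta,v\rangle+o\big(\varepsilon^{1/2}\|\delta\|_3^3+\|\delta\|_2^2\|v\|_2+\|v\|_2^2\big).$$

By (13) and Young's inequality,

$$D(u)\le-c(\|\delta\|_4^4+Z\|v\|_2^2)+C\varepsilon^2,$$

which proves (14). Substituting (14) into the same expansions proves (15). ∎

**LEMMA 8.** *A maximizer of $\Lambda$ over $\mathscr A$ exists. Every maximizer agrees almost everywhere with a function $\eta+\delta+v$ that has components in $\mathscr H$ and satisfies $\|\delta\|_\infty+\|v\|_\infty=o(1)$ and $\|v\|_2=O(\varepsilon)$. In case* (a), *$\sigma_i\delta\ge c\varepsilon^{1/2}$ wherever $\phi_i\ge1/2$.*

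**PROOF.** Take any $u$ with $D(u)\ge0$, normalized by $\int\zeta\delta=0$. Split the mean of $v$ equally among its components. We replace each component in turn by its pointwise maximizer over the fixed bounded range, which cannot decrease $D$. Constants may now depend on $Z$, except where $Z$ is displayed.

First let $j\ge2$. By (14), the objective for the value $t=v_j(x_j)$ differs by $O(H^C\varepsilon^{1/2})$, in $C^{d+2}$ as a function of $(x_j,t)$, from

$$\int(q_0-Se_1+Ze_2)(y,t)\,dy_{-j}.$$

The latter is smooth, vanishes at $t=0$ and is at most $-ct^2$. The maximizer is therefore unique. By the implicit function theorem, its $C^{d+1}$ norm is $O(H^C\varepsilon^{1/2})$. After these replacements, Lemma 7 again gives (14).

Now put $\Phi(x_1,t)=\int q(x,t+v(y))\,dy$ and $\vartheta=\varepsilon+Z\zeta(x_1)$. By Lemma 6, every maximizer in $t$ lies in a small fixed interval $|t|\le t_0$. On that interval,

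$$\partial_t^2\Phi\le-t^2-\vartheta+C\varepsilon Z^{-1/2}+o(t^2+\varepsilon)\le-(t^2+\vartheta)/2,\tag{16}$$

and $|\partial_t^2\Phi|\le C(t^2+\vartheta)$. The vanishing marginals in Lemma 6 give

$$\partial_t\Phi(x_1,0)=O(\vartheta\varepsilon)+\varepsilon^{3/2}z(x_1)(1+o(1))+O\big(\varepsilon^{3/2}\|k(x_1,\cdot)\|_\infty\big).\tag{17}$$

Thus the maximizer $\delta(x_1)$ is unique and of class $C^{d+1}$. It is $O(H\varepsilon^{1/2})$ for $x_1\le1/2$ and $O(\varepsilon)$ for $x_1\ge1/2$. The assertion about $\sigma_i\delta$ also follows. It remains to bound the derivatives.

On the $i$th interval of the left half, the equation $\partial_t\Phi=0$ depends on $x_1$ only through $\phi_i$, and does so affinely. Put $t=\varepsilon^{1/2}\alpha$ and divide by $\varepsilon^{3/2}$. By (16), the derivative of the resulting equation in $\alpha$ is at most $-1/2$. Since $W$ vanishes to fourth order, its derivatives of each fixed order in $(\alpha,\phi_i)$ are $O(H^C)$ for $|\alpha|\le CH$. Implicit differentiation gives

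$$|\delta^{(l)}|\le CH^C\varepsilon^{1/2}h^{-l},\qquad l\le d+1.$$

On the right half, the equation is affine in $\vartheta$. Near a given value $\vartheta_0$, put $t=\varepsilon\alpha$ and $\vartheta=\vartheta_0\xi$, and divide by $\varepsilon\vartheta_0$. The derivative in $\alpha$ is again bounded away from zero, and the derivatives of each fixed order are bounded. Hence $|d^lt/d\vartheta^l|\le C\varepsilon\vartheta^{-l}$. Since $|\vartheta^{(l)}|\le C\vartheta\varepsilon^{-l/(d+2)}$,

$$|\delta^{(l)}|\le C\varepsilon^{1-l/(d+2)}=o(1),\qquad l\le d+1.$$

The Hölder norm of $\delta$ is consequently at most $CH^C\varepsilon^{1/2}h^{-p}+o(1)$. This is at most 1 by the choice of $c_1$ or $C_1$.

Applying these replacements to a maximizing sequence, and then the Arzelà–Ascoli theorem, proves existence. A maximizer is unchanged almost everywhere by the replacements, because the pointwise maximizers are unique. ∎

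**PROOF OF THEOREM 4.** For (a), use case (a). By Lemma 8, the maximizers for sign vectors differing in at least $K/4$ places are at least $c\varepsilon^{1/2}$ apart in $L^1$. The sample divergences are $O(n\varepsilon^3)=O(nK^{-6p})$. Take $K$ to be a large multiple of $n^{1/(6p+1)}$ and apply Lemma 4.

For (b), use case (b), and let $m$ be the size of a maximum cut of the graph. We claim that

$$\varepsilon^{-2}\max D=\tfrac12+2\tau m/K+O(\tau^2+Z^{-1/2}).\tag{18}$$

By Lemmas 7 and 8, (15) applies at a maximizer, after a constant is moved between $\delta$ and $v$. Maximize its right side over $v$, and use (13) and Jensen's inequality. This bounds $\varepsilon^{-2}\max D$ by

$$h\max_{\alpha\in\mathbb R^K}\Big\{K-\sum_i(\alpha_i^2-1)^2+\tau\alpha^\top\mathcal L\alpha\Big\}+O(Z^{-1/2}).$$

Let $\sigma_i$ be the sign of $\alpha_i$. Then $|\alpha_i-\sigma_i|\le|\alpha_i^2-1|$, $\|\mathcal L\|\le6$ and $\sigma^\top\mathcal L\sigma\le4m$. The expression in braces is therefore at most $K+4\tau m+C\tau^2K$.

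Conversely, let $\sigma$ be a maximum cut. Put $\delta=\varepsilon^{1/2}\sigma_i$ on the $i$th interval, $\delta=0$ on the right half, and $v=-\varepsilon^{1/2}T\delta/Z$. Formula (15) then gives the lower bound in (18).

Berman and Karpinski (1999) proved that, for some $\epsilon_0>0$, it is NP-hard to determine the maximum cut of a cubic graph on $K$ vertices to within $\epsilon_0K$. Choose $\tau$ small and then $Z$ large, so that the error in (18) is below $\tau\epsilon_0$. By Lemma 8, all the resulting distributions belong to one class $\mathscr D(B,M)$.

Suppose that an estimate as in (b) exists. Take $n$ polynomial in $K$, with $n^{-\gamma}=o(\varepsilon^2)$. The rounded sample can be simulated to total variation error $o(1)$ by a circuit of polynomial size. Indeed, (12) is explicit in the graph, and the fixed smooth functions and the two response distributions can be tabulated to inverse-polynomial accuracy.

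Compute $\hat f$, and evaluate $D(\hat f-\eta)$ to within $o(\varepsilon^2)$ by Monte Carlo. With probability at least $2/3$, the result is $\max D+o(\varepsilon^2)$. By (18), it determines $m$ to within $\epsilon_0K$. Randomized circuits of polynomial size can be made deterministic, so ${\rm NP}\subset{\rm P/poly}$. ∎
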